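\documentclass[twoside]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gb}{\bar{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Curve-Free Bayesian Dose Finding on a Continuous Dose Range Converges for Every Strictly Increasing Toxicity Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-memory design that places a Dirichlet process prior on the dose-toxicity curve and treats patients, one at a time, at the dose whose posterior mean toxicity is closest to the target rate $p$. On a fixed set of levels this design can become trapped at a wrong dose. We prove that on a bounded continuous dose range containing the target, and for any continuous, strictly increasing prior mean, its allocations converge almost surely to the target for every strictly increasing curve. No smoothness or forced exploration is needed. Moreover, if toxicity is at least $p+\varepsilon$ at a dose $x$, then with probability $1-\delta$ only $O\big(\varepsilon^{-2}\log(e/(h\varepsilon\delta))\big)$ patients in the entire infinite trial are treated beyond a higher dose $x'$, where $h$ is the rise of the prior mean from $x$ to $x'$. Apart from the term $\log(1/\varepsilon)$, no design has a better worst-case order. In contrast, the analogous isotonic-regression design converges to a wrong dose with probability one when the curve is continuous. Two results for fixed levels follow. With randomized rounding, the design eventually recommends the maximum tolerated dose (MTD) whenever the curve is strictly increasing and the MTD is unique. With the usual closest-level rule and a continuous, strictly increasing curve, the probability of being trapped at a given distance from an interior target tends to zero as the levels are refined.

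\medskip\noindent
Keywords: Allocation Convergence, Curve-Free Method, Dirichlet Process, Dose Finding, Phase I Clinical Trials, Rigidity
\end{abstract}

\section{Introduction}

A dose-finding experiment looks for the dose $Q_p$ at which an unknown increasing toxicity curve $F$ reaches a given rate $p$. When only a few levels are available, the goal becomes the level whose toxicity is closest to $p$, the maximum tolerated dose (MTD). Most modern designs are ``long-memory'': they estimate $F$ from all the outcomes so far, and give the next patient the dose that currently looks best. The best known of them, the continual reassessment method \citep[CRM;][]{OQuigley90}, uses a parametric estimate.

It is natural to remove the parametric assumption and keep the allocation principle. The ``point design'' of \citet{LeungWang01} does this by isotonic regression. The ``curve-free'' design of \citet{GaspariniEisele00} does it with a nonparametric prior, an approach to quantal data that goes back to the Dirichlet priors of \citet{Ramsey72} and \citet{Antoniak74}.

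\citet{OronEtAl09} argued that convergence of the allocated doses is a minimal requirement for any such design, and pointed out how few designs have been shown to meet it. The main results known to us are the following.

\begin{itemize}
\item One-parameter CRM converges when its model is sufficiently close to $F$ \citep{ShenOQuigley96,Azriel12}.
\item Interval designs converge when the MTD is the only level with toxicity in a prespecified interval \citep{OronEtAl09}. The semiparametric method of \citet{ClertantOQuigley17} also has guarantees stated in terms of such an interval.
\item The point design and the curve-free design can be trapped forever at a wrong level \citep{Cheung02,OronEtAl09}. \citet{Cheung10} calls this \emph{rigidity}, and attributes it to combining CRM-like allocation with nonparametric estimation.
\item On fixed levels, no design converges almost surely to the MTD for all increasing curves. Consistent estimation remains possible if one keeps randomizing between levels \citep{AzrielEtAl11}.
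\item On a continuous range, convergence is known for stochastic approximation \citep{RobbinsMonro51} and for related recursions based on parametric working models \citep{YingWu97}.
\end{itemize}

This leaves a basic question open. Can a standard nonparametric estimate, followed greedily, be trusted to find the target when the available doses do not stand in its way? Posterior consistency theorems, such as that of \citet{Lee26} for a monotone tree model with continuous responses, concern estimation. They do not settle where the design will treat its patients.

We show that the answer is yes for the Dirichlet process posterior mean and no for isotonic regression. Theorem~\ref{thm:main} proves that the curve-free design on a bounded continuous range converges for every strictly increasing $F$. It also bounds the number of patients who are ever misallocated, at every level of accuracy. We know of no earlier convergence proof for this design. Up to a $\log(1/\varepsilon)$ term, the bound has the order attained by noisy binary search algorithms that are told the toxicity margin $\varepsilon$ in advance \citep{KarpKleinberg07,GrettaPrice24}. Section~\ref{sec:point} treats the point design, and Section~\ref{sec:levels} returns to fixed levels.

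The proof starts from the fact that the design always predicts a toxicity rate of $p$, so that a dosing error is also a prediction error. This device is familiar from self-tuning control \citep{AstromWittenmark73}. Its use to keep a mixture likelihood ratio from growing is in the spirit of defensive forecasting \citep{VovkEtAl05} and of probabilistic bisection \citep{Horstein63}. On its own it allows the number of misallocations to grow like $\log n$, which is not convergence. The further ingredient is a lower bound on the slope of the posterior mean in regions where few patients have been treated.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Designs}

Scale the dose range to $[0,1]$ and fix $p\in(0,1)$. Patients are treated one at a time. Given the past and the dose $X_i$, the outcome $Y_i$ is Bernoulli$(F(X_i))$, where $F:[0,1]\to[0,1]$ is nondecreasing. If $F$ is strictly increasing and $F(0)\le p\le F(1)$, the target is $Q_p=\inf\{x:F(x)\ge p\}$. We do not assume that $F$ is continuous unless we say so.

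Let $H$ be a continuous, strictly increasing distribution function on $\mathbb{R}$, let $\alpha>0$, and let $\nu$ be the measure with distribution function $\alpha H$. The prior $\Pi$ is the law of the distribution function $G$ of a Dirichlet process with parameter $\nu$ \citep{Ferguson73}. Thus $H$ is the prior mean curve. For any curve $G$, define the likelihood ratio against the constant curve $p$, and its prior average:
\[
L_n(G)=\prod_{i=1}^n\left(\frac{G(X_i)}{p}\right)^{Y_i}\left(\frac{1-G(X_i)}{1-p}\right)^{1-Y_i},\qquad Z_n=\int L_n(G)\,\Pi(dG).
\]
A number $q$ in place of $G$ stands for a constant curve. The posterior is $\Pi_n(dG)=L_n(G)\Pi(dG)/Z_n$, and the posterior mean curve is $\Gb_n(x)=\int G(x)\,\Pi_n(dG)$.

Under $\Pi$, the curve $G$ is almost surely strictly increasing, and almost surely continuous at any given point. Hence $\Gb_n$ is strictly increasing. By bounded convergence, for fixed outcomes $\Gb_n(x)$ is jointly continuous in $x$ and the $n$ doses.

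\begin{definition}\label{def:designs}
(i) The \emph{curve-free design} takes $X_{n+1}$ to be the point of $[0,1]$ that minimizes $|\Gb_n(x)-p|$.

(ii) The \emph{closest-level curve-free design} on a finite set $\Omega\subset[0,1]$ minimizes the same quantity over $\Omega$, with ties going to the lower level.

(iii) The \emph{interpolated point design} computes the isotonic regression of the outcomes on the doses used so far, adds the points $(0,0)$ and $(1,1)$, and interpolates linearly. It takes $X_{n+1}$ where this curve crosses $p$.
\end{definition}

Design (ii) is that of \citet{GaspariniEisele00}, for the Dirichlet case of their product-of-beta prior. Designs (i) and (ii) are symmetric under the change $x\mapsto1-x$, $Y\mapsto1-Y$, $p\mapsto1-p$, apart from the tie rule, which plays no role. It therefore suffices to prove statements about overdosing.

\subsection{Allocation Convergence}

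By allocation convergence we mean $X_n\to Q_p$ almost surely. Let $N_nA$ be the number of $i\le n$ with $X_i\in A$, allowing $n=\infty$, and let $\bar Y_n$ be the mean of the first $n$ outcomes. We write $\KL(s,t)$ for the Kullback--Leibler divergence between Bernoulli laws. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$, $\alpha$, $H(0)$ and $H(1)$, and may change from line to line.

We repeatedly use Ville's inequality: a nonnegative supermartingale started at or below $a$ ever exceeds $a/\delta$ with probability at most $\delta$. We also use the following identity, in which $Y$ is Bernoulli$(u)$ and $0<t<1$:
\begin{equation}\label{eq:id}
\E\left[\left(\frac st\right)^{Y}\left(\frac{1-s}{1-t}\right)^{1-Y}\right]=1+\frac{(s-t)(u-t)}{t(1-t)}.
\end{equation}

The first lemma is the only one that depends on the allocation rule.

\begin{lemma}\label{lem:super}
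Under the curve-free design, $Z_n/Z_{n-1}\le 1/\min(p,1-p)$. If $F(0)\le p\le F(1)$, then $Z_n$ is a supermartingale.
\end{lemma}

\begin{proof}
With $r_n=\Gb_{n-1}(X_n)$ we have
\[
\frac{Z_n}{Z_{n-1}}=\left(\frac{r_n}{p}\right)^{Y_n}\left(\frac{1-r_n}{1-p}\right)^{1-Y_n},
\]
which gives the first claim. Now $r_n=p$, except when $X_n=0$ and $r_n>p$, or $X_n=1$ and $r_n<p$. In all three cases $(r_n-p)(F(X_n)-p)\le0$, and (\ref{eq:id}) applies.
\end{proof}

The next lemma says that $Z_n$ is large whenever a constant curve, or a curve with one step, fits the data much better than $p$ does. Write $G_{z,v}(y)=p+v\ind[y\ge z]$.

\begin{lemma}\label{lem:mass}
The following hold for any doses and outcomes, and any $n\ge1$.

(i) For each compact interval $I\subset(0,1)$ there is $c_I>0$ such that $Z_n\ge c_I\,n^{-1-\alpha}L_n(q)$ for all $q\in I$.

(ii) Let $0\le x<y\le1$ and $0<\varepsilon\le1-p$. Let $\rho$ be the law under which $z$ has distribution $H$ conditioned on $(x,y]$, and $v$ is independent and uniform on $[\varepsilon/4,\varepsilon/2]$. Then
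\[
Z_n\ge c\,n^{-1-\alpha}\,\varepsilon\,\big(H(y)-H(x)\big)\int L_n(G_{z,v})\,\rho(dz,dv).
\]
\end{lemma}

\begin{proof}
(i) Choose $t_0>0$ with $I\subset[2t_0,1-2t_0]$, and put $t=t_0/n$. The vector $(G(0),\,G(1)-G(0),\,1-G(1))$ has a Dirichlet law with three positive parameters, the middle one being less than $\alpha$. Integrating its density over $q-t\le G(0)\le q$ and $G(1)-G(0)\le t$ gives
\begin{equation}\label{eq:flat}
\Pi\Big(\sup_{[0,1]}|G-q|\le t\Big)\ge c_I\,n^{-1-\alpha}.
\end{equation}
Suppose $G$ is within $t$ of an $I$-valued curve $G^*$ on $[0,1]$. Then each factor of $L_n(G)$ is at least $1-1/(2n)$ times the corresponding factor of $L_n(G^*)$, so $L_n(G)\ge L_n(G^*)/2$. Taking $G^*=q$ proves (i).

(ii) By \citet{Sethuraman94}, $G$ has the law of $V\ind[\,\cdot\ge\zeta]+(1-V)G'$, where $V\sim\mathrm{Beta}(1,\alpha)$, $\zeta\sim H$ and $G'\sim\Pi$ are independent. Take $I=[p,(1+p)/2]$, and condition on $(\zeta,V)=(z,v)$ with $v\le\varepsilon/2$. Both the number $q=p/(1-v)$ and the values of $G_{z,v}$ lie in $I$. If $G'$ is within $t$ of $q$ on $[0,1]$, then $G$ is within $t$ of $G_{z,v}$. Apply (\ref{eq:flat}) to $G'$ and integrate over $(z,v)$, noting that the density of $V$ is bounded below on $[0,1/2]$.
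\end{proof}

We end the preliminaries with two inequalities for the posterior mean. The second involves only the number of patients treated above $x$. No amount of data at lower doses can flatten $\Gb_n$ to the right of $x$.

\begin{lemma}\label{lem:slope}
For any doses and outcomes, and $0\le x<x'\le1$,
\begin{align}
\Gb_n(x)&\ge\bar Y_n-\frac{\alpha+N_n(x,1]}{n},\label{eq:level}\\
\Gb_n(x')-\Gb_n(x)&\ge\big(1-\Gb_n(x)\big)\,\frac{\nu(x,x']}{\alpha+N_n(x,1]}.\label{eq:slope}
\end{align}
\end{lemma}

\begin{proof}
The posterior depends on the data only through the likelihood. We may therefore treat the doses as constants and write $Y_i=\ind[T_i\le X_i]$, where the thresholds $T_i$ are i.i.d.\ from $G$ given $G$.

Given all the thresholds, the mean of $G(x)$ is $\big(\alpha H(x)+\#\{i:T_i\le x\}\big)/(\alpha+n)$. Every toxic patient with $X_i\le x$ has $T_i\le x$, so this mean is at least $(n\bar Y_n-N_n(x,1])/(\alpha+n)$. This implies (\ref{eq:level}).

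For (\ref{eq:slope}), let $\tilde G(y)=(G(y)-G(x))/(1-G(x))$ for $y>x$. Under $\Pi$, this is a Dirichlet process with parameter $\nu$ restricted to $(x,\infty)$, and it is independent of the restriction of $G$ to $(-\infty,x]$. Condition on that restriction, on the outcomes of the patients with $X_i\le x$, and on the thresholds of the patients with $X_i>x$. Together these determine all the outcomes.

Outcomes at doses $X_i\le x$ depend on $G$ only through the restriction. So conditionally $\tilde G$ is again a Dirichlet process, whose parameter has gained a unit atom at each $T_i$ with $X_i>x$ and $T_i>x$. There are at most $N_n(x,1]$ such atoms. Hence the conditional mean of $\tilde G(x')$ is at least $\nu(x,x']/(\alpha+N_n(x,1])$. Multiply by $1-G(x)$ and take posterior expectations.
\end{proof}

\section{Curve-Free-Design Convergence}\label{sec:main}

\citet{OronEtAl09} stress that long-memory designs are vulnerable to a misleading start. To measure this effect, part (i) below lets the first $k$ outcomes be arbitrary. The ordinary experiment is the case $k=0$.

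\begin{theorem}\label{thm:main}
Consider the curve-free design on $[0,1]$.

(i) Let $F$ be nondecreasing with $F(0)\le p\le F(1)$. Suppose that $0\le x<x'\le1$ and $F(x)\ge p+\varepsilon$ for some $\varepsilon>0$. Let the first $k\ge0$ outcomes be fixed arbitrarily, and let the later ones follow $F$. For $\delta\in(0,1)$, put
\[
h=H(x')-H(x),\qquad D=k+\log\frac{e}{h\varepsilon\delta}.
\]
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
N_\infty[x',1]\le\frac{CD}{\varepsilon^2}\qquad\text{and}\qquad X_n<x'\ \text{ for all }n>\frac{CD^3}{h^2\varepsilon^4}.
\end{equation}
The mirror statement holds for doses in $[0,x']$ when $x'<x$ and $F(x)\le p-\varepsilon$.

(ii) If $F$ is strictly increasing and $F(0)\le p\le F(1)$, then $X_n\to Q_p$ almost surely.

(iii) If $F$ is nondecreasing and $F(0)>p$, then almost surely $X_n=0$ for all large $n$. If $F(1)<p$, then almost surely $X_n=1$ for all large $n$.
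\end{theorem}

\begin{proof}
(i) Choose $y\in(x,x')$ with $H(y)=H(x)+h/2$. Let $\rho$ be as in Lemma~\ref{lem:mass}(ii), and write $D_n=D+\log n$.

\smallskip\noindent\emph{Step 1: few patients are treated above $y$.} Define
\[
W_n=\int\frac{\exp\big(\varepsilon^2N_n[z,1]/2\big)}{L_n(G_{z,v})}\,\rho(dz,dv).
\]
Fix $(z,v)$. A patient with $X_i<z$ leaves the integrand unchanged. A patient with $X_i\ge z$ multiplies it by at most $2e^{1/2}$, because $v\le(1-p)/2$. If also $i>k$, then by (\ref{eq:id}) the conditional mean of this multiplier is
\[
e^{\varepsilon^2/2}\left(1-\frac{v\,(F(X_i)-p-v)}{(p+v)(1-p-v)}\right)\le e^{\varepsilon^2/2}\left(1-4\cdot\frac\varepsilon4\cdot\frac\varepsilon2\right)\le1 .
\]
So $W_n$ is a supermartingale from time $k$ on. By Lemma~\ref{lem:super}, so is $Z_n$. Both are at most $C^k$ up to time $k$. By Ville's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
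Z_n\le 2C^k/\delta\quad\text{and}\quad W_n\le2C^k/\delta\qquad\text{for all }n.
\end{equation}
The rest of the argument is deterministic on this event.

Since $z\le y$ under $\rho$, Jensen's inequality gives
\[
\int L_n(G_{z,v})\,d\rho\ \ge\ \left(\int\frac{d\rho}{L_n(G_{z,v})}\right)^{-1}\ge\ \frac{\exp\big(\varepsilon^2N_n[y,1]/2\big)}{W_n}.
\]
Insert this in Lemma~\ref{lem:mass}(ii), use (\ref{eq:good}), and take logarithms. We obtain
\begin{equation}\label{eq:count}
B_n\equiv\alpha+N_n[y,1]\le CD_n/\varepsilon^2\qquad\text{for all }n\ge1.
\end{equation}

\smallskip\noindent\emph{Step 2: the overall toxicity rate is not far below $p$.} Suppose $\bar Y_n<p$. Put $s=\min(p-\bar Y_n,\,p/2)$ and $q=p-s$. Since $\bar Y_n\le q<p$,
\[
\log L_n(q)\ge n\,\KL(q,p)\ge2ns^2 .
\]
Lemma~\ref{lem:mass}(i) with $I=[p/2,p]$, together with (\ref{eq:good}), gives $ns^2\le CD_n$. As $p-\bar Y_n\le2s$, we have in all cases
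\begin{equation}\label{eq:calib}
p-\bar Y_n\le C\sqrt{D_n/n}\qquad\text{for all }n\ge1 .
\end{equation}

\smallskip\noindent\emph{Step 3: overdosing stops.} Suppose that $n\ge1$ and $X_{n+1}\ge x'$. Then $X_{n+1}>0$, so the allocation rule gives $\Gb_n(y)<\Gb_n(x')\le\Gb_n(X_{n+1})\le p$. Applying (\ref{eq:slope}) to the pair $y<x'$, and (\ref{eq:level}) at $y$,
\[
\frac{(1-p)\alpha h}{2B_n}\ \le\ \Gb_n(x')-\Gb_n(y)\ \le\ p-\bar Y_n+\frac{B_n}{n}.
\]
By (\ref{eq:count}) and (\ref{eq:calib}),
\[
\frac{c\,h\varepsilon^2}{D_n}\le C\sqrt{\frac{D_n}{n}}+\frac{CD_n}{\varepsilon^2n}.
\]
One of the two terms on the right is at least half of the left side. Either way,
\begin{equation}\label{eq:time}
n\le CD_n^3/(h^2\varepsilon^4).
\end{equation}
Since $D\ge1$, we have $D_n^3\le CD^3\sqrt n$. Thus (\ref{eq:time}) implies $\sqrt n\le CD^3/(h^2\varepsilon^4)$, whence $\log n\le CD$ and $D_n\le CD$. Substituting back in (\ref{eq:time}) proves the second claim in (\ref{eq:main}). The first claim is (\ref{eq:count}), evaluated at the last time that a dose in $[x',1]$ is given.

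\smallskip
(ii) We have $F>p$ to the right of $Q_p$ and $F<p$ to its left. Apply (i) to all rational pairs $Q_p<x<x'$ and $x'<x<Q_p$, and let $\delta\to0$.

\smallskip
(iii) Let $f=F(0)>p$, and let $U_n$ be the product of $(f/p)^{Y_i}((1-f)/(1-p))^{1-Y_i}$ over the patients $i\le n$ with $X_i=0$. Then $Z_n/U_n$ is a nonnegative supermartingale. Indeed, when $X_n>0$ the proof of Lemma~\ref{lem:super} applies, and when $X_n=0$ its multiplier is a likelihood ratio against the true law. So $Z_n/U_n$ is almost surely bounded.

Fix $q\in(p,f)$. The strong law for martingales with bounded increments gives
\[
\log\big(L_n(q)/U_n\big)\ge N_n(0,1]\,\KL(q,p)-n\,\KL(f,q)+o(n).
\]
By Lemma~\ref{lem:mass}(i), the left side is at most $(1+\alpha)\log n+O(1)$. Hence $\limsup N_n(0,1]/n\le\KL(f,q)/\KL(q,p)$. Letting $q\uparrow f$ shows that $N_n(0,1]=o(n)$. The same strong law gives $\liminf\bar Y_n\ge f$. Now (\ref{eq:level}) yields $\Gb_n(0)>p$, and so $X_{n+1}=0$, for all large $n$.
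\end{proof}

The design makes no use of $x$, $x'$ or $\varepsilon$. The theorem can therefore be applied at all scales to the same experiment.

\begin{corollary}\label{cor:rate}
Suppose that $F$ is strictly increasing, $F(0)<p<F(1)$, and $|F(x)-p|\ge\kappa|x-Q_p|$ on $[0,1]$ for some $\kappa>0$. Suppose also that $H$ has a density bounded below on $[0,1]$. Then, almost surely,
\[
\mathrm{median}(X_1,\ldots,X_n)-Q_p=O\Big(\sqrt{\tfrac{\log n}{n}}\Big),\qquad\sum_{i=1}^n(X_i-Q_p)^2=O(\log^2n),
\]
and $X_n-Q_p=O(n^{-1/6}\sqrt{\log n})$.
\end{corollary}

\begin{proof}
For $r=2^{-j}$, apply Theorem~\ref{thm:main}(i) with $x=Q_p\pm r/2$, $x'=Q_p\pm r$, $\varepsilon=\kappa r/2$ and $\delta=r$. By the Borel--Cantelli lemma, almost surely for all large $j$, at most $O(r^{-2}\log(1/r))$ doses ever lie at distance $r$ or more from $Q_p$. All of them are among the first $O(r^{-6}\log^3(1/r))$. The first bound gives the claim about the median and, on summing over the scales $r\ge n^{-1/2}$, the claim about the sum. The second bound gives the claim about $X_n$.
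\end{proof}

The order of the count in (\ref{eq:main}) is essentially the best possible. The argument is the standard one for noisy search \citep[cf.][]{KarpKleinberg07}.

\begin{proposition}\label{prop:lower}
Let $0<\varepsilon\le\min(p,1-p)/2$ and $0<\delta\le1/4$. Let $I_1,\ldots,I_J$ be $J\ge2$ disjoint subintervals of $[0,1]$, and let $F_j$ jump from $p-\varepsilon$ to $p+\varepsilon$ at an interior point of $I_j$. Suppose that, under each $F_j$, some design treats at most $M$ patients outside $I_j$ with probability at least $1-\delta$. Then $2M+1\ge c\,\varepsilon^{-2}\log(J/\delta)$.
\end{proposition}

\begin{proof}
Let $n=2M+1$, and let $P_j$ be the law of the first $n$ doses and outcomes under $F_j$. The events $E_j=\{N_nI_j>M\}$ are disjoint, and $P_j(E_j)\ge1-\delta$. So $P_1(E_j)\le\delta/(J-1)$ for some $j\ne1$. By the chain rule, the divergence of $P_j$ from $P_1$ is at most $Cn\varepsilon^2$. By data processing, it is at least
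\[
\KL\Big(1-\delta,\frac{\delta}{J-1}\Big)\ge\frac34\log\frac{J-1}{\delta}-\log2\ge\frac16\log\frac J\delta.\qedhere
\]
\end{proof}

With intervals of equal $H$-mass and jumps at their $H$-midpoints, Theorem~\ref{thm:main} gives $M\le C\varepsilon^{-2}\log(J/(\varepsilon\delta))$ for the curve-free design. The two bounds agree up to a constant factor whenever $J/\delta\ge1/\varepsilon$.

\section{Point-Design Convergence}\label{sec:point}

On fixed levels the point design fails with positive probability. One might suspect that a continuous range would rescue it as well. In fact it makes failure certain.

\begin{proposition}\label{prop:point}
If $F$ is continuous and strictly increasing with $F(0)<p<F(1)$, then the interpolated point design almost surely converges to a dose different from $Q_p$.
\end{proposition}

\begin{proof}
Start with $[a_0,b_0]=[0,1]$. Suppose that after $n$ patients all nontoxic doses are at most $a_n$, all toxic doses are at least $b_n$, and $a_n$ and $b_n$ are adjacent interpolation points. The data are then already monotone, so the fitted curve rises linearly from $0$ at $a_n$ to $1$ at $b_n$. Thus $X_{n+1}=a_n+p(b_n-a_n)$. This dose replaces $a_n$ if $Y_{n+1}=0$ and $b_n$ otherwise, so the supposition holds for all $n$.

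The intervals are nested and shrink geometrically, so $X_n$ converges. For each $n$, different outcome sequences give intervals with disjoint interiors. Hence at most two infinite outcome sequences lead to the limit $Q_p$. Along each of them $F(X_n)\to p\in(0,1)$, so each has probability zero.
\end{proof}

\section{Fixed Dose Levels}\label{sec:levels}

\subsection{Randomized Rounding}

Suppose that only the levels $d_1<\cdots<d_m$ are available, with $m\ge2$. Place $d_u$ at the point $(u-1)/(m-1)$ and run the curve-free design on $[0,1]$, regarding $X_n$ as a nominal dose. If $X_n$ lies a fraction $\lambda$ of the way from $d_u$ to $d_{u+1}$, the patient receives $d_{u+1}$ with probability $\lambda$ and $d_u$ otherwise. The posterior is updated with the pair $(X_n,Y_n)$, and the level nearest to $X_{n+1}$ is recommended. Rounding of this kind was used in stochastic approximation by \citet{DupacHerkenrath82}.

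\begin{corollary}\label{cor:round}
Let $F(d_1)<\cdots<F(d_m)$.

(i) If the MTD is unique, then almost surely it is the recommended level for all large $n$.

(ii) Suppose that $\Delta=\min\{p-F(d_u),\,F(d_{u+1})-p\}>0$ for some $u$, and that $H$ has a density bounded below on $[0,1]$. Then with probability at least $1-\delta$, at most $C\Delta^{-2}\log(em/(\Delta\delta))$ patients ever receive a level other than $d_u$ and $d_{u+1}$. Here $C$ depends also on the density bound.
\end{corollary}

\begin{proof}
The pairs $(X_n,Y_n)$ follow the model of Section~\ref{sec:prelim}, with $F$ replaced by the linear interpolant of its values at the levels. If $F(d_1)\le p\le F(d_m)$, then $X_n$ converges to the point where the interpolant crosses $p$. The distances from that point to the two surrounding levels are proportional to the distances of their toxicity rates from $p$, so the nearest level is the MTD. Otherwise Theorem~\ref{thm:main}(iii) applies. This proves (i).

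For (ii), let $x'$ be the position of $d_{u+1}$ and let $x=x'-\Delta/(2(m-1))$. The interpolant has slope at most $m-1$, so it is at least $p+\Delta/2$ at $x$. A level above $d_{u+1}$ can be given only if $X_n>x'$. Apply Theorem~\ref{thm:main}(i) with $\varepsilon=\Delta/2$ and $h\ge c\Delta/m$, and argue in the same way below $d_u$.
\end{proof}

By the impossibility theorem of \citet{AzrielEtAl11}, the two levels in (ii) cannot be reduced to the MTD alone for all curves.

\subsection{The Closest-Level Rule}

We now turn to the design as it was originally proposed, with no randomization. Call the length of the longest subinterval of $[0,1]$ containing no level the \emph{mesh} of $\Omega$.

\begin{theorem}\label{thm:grid}
Let $F$ be continuous and strictly increasing with $F(0)<p<F(1)$, and fix $\alpha$ and $H$. For every $r>0$ and $\delta>0$ there are $n_0$ and $\mu>0$ such that, on every finite $\Omega$ of mesh at most $\mu$, the closest-level curve-free design satisfies
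\[
\Pr\big(|X_n-Q_p|<r\ \text{ for all }n>n_0\big)\ge1-\delta .
\]
\end{theorem}

Approximation by the continuous design covers only finitely many patients. Later on, the predicted toxicity at the chosen level can differ substantially from $p$, and Lemma~\ref{lem:super} no longer applies. We replace it with a local bound that holds under any allocation rule.

\begin{lemma}\label{lem:local}
Let $0\le y_0<y<x\le1$, $q\in(0,1)$ and $\eta>0$, and suppose that $F(y_0)\ge q+2\eta$. Under any design, with probability at least $1-\delta$, for all $n$,
\[
\Pi_n\big(G(x)\le q\big)\le\frac{K}{\delta}\;2^{N_n(x,1]}\exp\big(-2(1-q)\eta^2N_n(y,x]\big).
\]
The constant $K$ depends only on $\nu$, $q$, $\eta$, $y_0$ and $y$.
\end{lemma}

\begin{proof}
Under $\Pi$ one can write $1-G(t)=\prod_{z\le t}(1-v)$, where the product runs over the points $(z,v)$ of a Poisson process on $\mathbb{R}\times(0,1)$ with intensity $v^{-1}(1-v)^{\nu(z,\infty)-1}\,dv\,\nu(dz)$ \citep{Ferguson74,Hjort90}. The restriction of this intensity to the box $A=(y_0,y]\times[\eta/2,\eta]$ equals $\lambda\rho$, where $0<\lambda<\infty$ and $\rho$ is a probability measure. Adding a point $(z,v)$ to the process changes $G$ to $G^{z,v}=G+v(1-G)\ind[\,\cdot\ge z]$.

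Let $E=\{G(x)\le q\}$ and $q_v=q+v(1-q)$. For $G\in E$ and $(z,v)\in A$, compare the factors of $L_n(G^{z,v})$ with those of $L_n(G)$.
\begin{itemize}
\item At doses below $z$ they are equal.
\item At doses in $[z,x]$ their ratio is at least $q_v/q$ for a toxic outcome, and equals $1-v=(1-q_v)/(1-q)$ for a nontoxic one.
\item At doses above $x$ their ratio is at least $1-v\ge1/2$.
\end{itemize}
Thus $L_n(G^{z,v})\ge2^{-N_n(x,1]}R_n(z,v)L_n(G)$, where
\[
R_n(z,v)=\prod_{i\le n:\ z\le X_i\le x}\left(\frac{q_v}{q}\right)^{Y_i}\left(\frac{1-q_v}{1-q}\right)^{1-Y_i}.
\]
Put $b=2(1-q)\eta^2$. We have $q_v-q\ge\eta(1-q)/2$, and $F-q_v\ge\eta$ on $[z,x]$. So (\ref{eq:id}) shows that $\exp(bN_n[z,x])/R_n(z,v)$ is a supermartingale. Average it over $\rho$, and use the inequalities of Ville and Jensen as in Step 1 above. With probability at least $1-\delta$,
\begin{equation}\label{eq:R}
\int R_n\,d\rho\ge\delta\exp\big(bN_n(y,x]\big)\qquad\text{for all }n .
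\end{equation}

Now hold the data fixed. Let $S(G)$ be the number of Poisson points in $A$ whose removal leaves a curve in $E$. The Mecke equation \citep[Theorem 4.1]{LastPenrose17} gives
\[
\int S(G)L_n(G)\,\Pi(dG)=\lambda\int_E\int L_n(G^{z,v})\,\rho(dz,dv)\,\Pi(dG).
\]
A curve in $E$ has at most $K_0=\log(1-q)/\log(1-\eta/2)$ points in $A$, so $S\le K_0+1$. The left side is therefore at most $(K_0+1)Z_n$. The right side is at least $\lambda\,2^{-N_n(x,1]}\big(\int R_n\,d\rho\big)Z_n\Pi_n(E)$. Together with (\ref{eq:R}), this proves the lemma with $K=(K_0+1)/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
We first compare the two designs over a fixed number $n$ of patients. Fix an outcome sequence of length $n$ and let the mesh tend to zero. Recall that the posterior mean is jointly continuous in its argument and the doses, and that $|\Gb_i-p|$ has a unique minimizer on $[0,1]$. By induction, the closest-level doses converge to those of the continuous design. Since $F$ is continuous, the probability of the outcome sequence also converges. Hence $(X_1,\ldots,X_n)$ converges in distribution to its counterpart under the continuous design.

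Choose $Q_p<x_0<x_1<x_2<x_3<\min(Q_p+r,1)$. If the mesh is small, $\Omega$ contains a level $d\in[x_2,x_3]$. We show that with probability at least $1-4\delta$ no dose above $d$ is given after a time $n_0$. The constants are chosen in the following order, and none of them depends on $\Omega$ or $d$.

\begin{enumerate}
\item By Theorem~\ref{thm:main}(ii), there is $M_0$ such that the continuous design has $N_\infty[x_1,1]\le M_0$ with probability greater than $1-\delta$.

\item Apply Lemma~\ref{lem:local} to the points $x_0<x_1<d$, with $\eta=(F(x_0)-p)/3$ and $q=p+\eta$. Note that $\Gb_n(d)\ge q\,\Pi_n(G(d)>q)$. So there is $M_1$ such that, with probability at least $1-\delta$, for all $n$,
\begin{equation}\label{eq:a}
N_n(x_1,d]\ge M_1\ \text{ and }\ N_n(d,1]\le M_0\quad\Longrightarrow\quad\Gb_n(d)>p .
\end{equation}

\item Put $\gamma=(1-p)\,\nu(x_1,x_2]/(\alpha+M_0+M_1)$, and take $0<\eta'<\min(\gamma,p)/4$. By continuity there are $y_0<y<Q_p$ with $F(y_0)\ge p-\eta'$. Apply Lemma~\ref{lem:local} to the points $y_0<y<x_1$, with $\eta=\eta'$ and $q=p-3\eta'$. It gives $M_2$ such that, with probability at least $1-\delta$, for all $n$,
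\begin{equation}\label{eq:b}
N_n(y,x_1]\ge M_2\ \text{ and }\ N_n(x_1,1]\le M_0+M_1\quad\Longrightarrow\quad\Gb_n(x_1)>p-\gamma .
\end{equation}

\item By Theorem~\ref{thm:main}(ii) and the choice of $M_0$, for every sufficiently large $n_0$ the continuous design satisfies
\begin{equation}\label{eq:c}
N_{n_0}(y,x_1)\ge M_2\quad\text{and}\quad N_{n_0}[x_1,1]\le M_0
\end{equation}
with probability greater than $1-2\delta$. Fix such an $n_0$. Condition (\ref{eq:c}) defines an open set of dose vectors. By convergence in distribution, the same probability bound holds for the closest-level design once the mesh is small enough.
\end{enumerate}

Suppose that (\ref{eq:a}), (\ref{eq:b}) and (\ref{eq:c}) all hold for the closest-level design. Let $n\ge n_0$, and assume inductively that no patient numbered $n_0+1,\ldots,n$ was treated above $d$. Then $N_n(d,1]\le M_0$. We claim that $\Gb_n(d)>p$.

If $N_n(x_1,d]\ge M_1$, this is (\ref{eq:a}). Otherwise $N_n(x_1,1]\le M_0+M_1$, and (\ref{eq:b}) gives $\Gb_n(x_1)>p-\gamma$. If $\Gb_n(x_1)>p$, the claim follows by monotonicity. If not, (\ref{eq:slope}) gives $\Gb_n(d)\ge\Gb_n(x_1)+\gamma>p$.

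Every level above $d$ thus has a posterior mean farther from $p$ than that of $d$, so $X_{n+1}\le d$. This completes the induction. The mirror argument, with a common $n_0$, handles low doses. Replacing $\delta$ by $\delta/8$ finishes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Source of Rigidity}

The point design and the curve-free design have been regarded as suffering from the same defect. Our results show that their failures have different causes. Isotonic regression fits a perfect separation of toxic from nontoxic doses exactly, and the interpolated design then samples in a way that can never contradict it. The Dirichlet posterior can also favor a steep rise at a wrong place. On a continuous range, however, the design must then keep predicting the rate $p$ near that place, and the outcomes eventually refute this prediction. A fixed grid lets the supposed rise sit between two levels, where it cannot be tested. Corollary~\ref{cor:round} and Theorem~\ref{thm:grid} give two ways of removing this obstacle.

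The count in Theorem~\ref{thm:main} also limits the harm done by a misleading start. An arbitrary run of $k$ initial outcomes adds only $Ck/\varepsilon^2$ to the bound on misallocated patients.

\subsection{Limitations}

We have made no attempt to optimize the constants, and our bounds do not establish good performance with a few dozen patients. Theorem~\ref{thm:grid} gives no explicit mesh, and it does not claim almost-sure convergence on any one grid. We do not know whether the rate $n^{-1/6}\sqrt{\log n}$ for the latest dose is sharp.

The proofs assume a Dirichlet prior, cohorts of size one, and no restriction on the size of dose changes. They also use the posterior mean in an essential way. Whether the same prior yields a convergent design when doses are chosen by a posterior quantile of $Q_p$, as in escalation with overdose control, is not settled here.

\end{document}
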